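# Scaling-Independent Error Bounds for Floating-Point Matrix Multiplication via Integer Arithmetic with Hashed Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelfattah, Dongarra, Fasi, Mikaitis, and Tisseur [arXiv:2506.11277] have bounded the error of the Ozaki scheme, which multiplies $p$-bit floating-point matrices by means of products of $t$-bit integer matrices. Their bound grows with the dynamic range $\kappa$ of the data, and later variants still need at least of order $(\log\kappa)/t$ integer products in the worst case. We show that hashing the exponents removes $\kappa$ from both the bound and the count. For $A$ of size $m\times k$ and $B$ of size $k\times n$, the error is at most $2^{1-p}|A||B|$, barring overflow and underflow. The price is $O(mnk)$ operations on exponents and the direct evaluation of an expected fraction $\delta$ of the scalar products, for any chosen $\delta>0$. Among schemes that encode the factors entry by entry, we prove that the optimal number of integer products is $\Theta(\min\{p/\delta,\ p+\log\kappa,\ pk\}/t)$, provided that $\delta\le1/16$, $\log(kp)=O(t)$, and $p\ge\max\{t,\,3\lceil\log_2k\rceil+15\}$. Finally, using recent fast multiplication results, we give a Monte Carlo algorithm for the correctly rounded product of $n\times n$ matrices. Its expected time is $O(pn^{2.626}+n^{2.968})$, up to a factor polynomial in $\log(np)$ and the length of the exponents.

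## 1. Introduction

Current accelerators multiply matrices of short integers far faster than matrices of floating-point numbers. Multiple-precision libraries face a similar gap, because integer matrices admit modular and Strassen-like algorithms that lose no accuracy. In both settings, one would like to reduce a floating-point matrix product to a few exact integer products.

The best known reduction is the scheme of Ozaki, Ogita, Oishi, and Rump [15], in the integer form due to Ootomo, Ozaki, and Yokota [13]. It gives each row of $A$ and each column of $B$ a common scale and cuts the entries into slices of $t$ bits. Abdelfattah et al. [1] proved that, with $s_A$ slices of $A$ and $s_B$ slices of $B$, the computed approximation to $C=AB$ satisfies

$$
|\widehat C-C|\le\bigl(\zeta+\gamma(1+\zeta)\bigr)|A||B|,\qquad
\zeta=2^{-s_At}\kappa_A+2^{-s_Bt}\kappa_B+2^{-(s_A+s_B)t}\kappa_A\kappa_B. \tag{1.1}
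$$

Here $\gamma$ accounts for the final floating-point additions, and

$$
\kappa_A=2\max_i\frac{\max_\ell|a_{i\ell}|}{\min_\ell|a_{i\ell}|},\qquad
\kappa_B=2\max_j\frac{\max_\ell|b_{\ell j}|}{\min_\ell|b_{\ell j}|}.
$$

If $\kappa_A=\kappa_B=\kappa$, then (1.1) certifies $p$ bits after about $(p+\log_2\kappa)^2/t^2$ integer products.

Later work has lowered this count in two ways. The modular scheme of Ozaki, Uchino, and Imamura [16], [19] makes it linear in the number of bits retained. Schwarz et al. [18] replace $\log_2\kappa$ by a finer measure, the exponent span capacity, for which Brower, Caday, and Gunnels [6] give sharper variants and accuracy guarantees. These measures can still be as large as $\log_2\kappa-O(1)$, and the implementations revert to floating-point arithmetic when the range is too wide. The blocking strategy of Johansson [10] likewise reverts to the classical algorithm in the worst case.

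We obtain three results, all for finite inputs and in the absence of overflow and underflow in the output.

First, in section 3 we modify the scheme so that the position of a significand is a hash of its exponent. Theorem 4.1 replaces (1.1) by

$$
|\widehat C-C|\le u|C|+u|A||B|,\qquad u=2^{-p}, \tag{1.2}
$$

with a number of integer products that does not depend on the scaling. The algorithm also performs $O(mnk)$ operations on exponents and evaluates directly an expected fraction $\delta$ of the scalar products.

Second, we show that this tradeoff is optimal, up to a constant factor, among schemes that encode the factors entry by entry. Theorem 4.3 determines the number of products for all $\kappa\ge4$ and $\delta\le1/16$, when $\log(kp)=O(t)$ and $p\ge\max\{t,3\lceil\log_2k\rceil+15\}$.

Third, in section 5 we remove both the cubic work on exponents and the term $u|A||B|$. For square matrices, Theorem 5.3 gives a subcubic randomized algorithm that, with high probability, rounds every entry correctly, however much cancellation occurs. Its cost per bit of precision has exponent about $(3+\omega)/2$, where $\omega$ is the exponent of matrix multiplication.

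Several tools come from fine-grained complexity. Hashing weights, multiplying polynomial matrices, and subtracting the false positives is a technique of Carmosino et al. [7], also used by Chi et al. [8]. The exponent $(3+\omega)/2$ arises in that literature from the same balance. Section 5 uses a theorem of Bringmann and Gorbachev [5], which followed the subcubic $(\min,+)$ product of Alman and Vassilevska Williams [3]. Other borrowed ideas are credited where they appear.

## 2. Number formats and exact integer products

Let $\mathbb F$ consist of zero and the binary floating-point numbers with $p$ significant bits and an exponent of magnitude at most $2^{b_e}$. The function $\operatorname{fl}$ rounds to the nearest $p$-bit number with no limit on the exponent, so that $|\operatorname{fl}(x)-x|\le u|x|$. Throughout, $A\in\mathbb F^{m\times k}$, $B\in\mathbb F^{k\times n}$, and $C=AB$. Logarithms are to base 2.

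An *integer product* is the exact product of an $m\times k$ and a $k\times n$ matrix with integer entries in $[-2^t,2^t-1]$. As in [1], we assume that the accumulator is wide enough to hold the result.

**Products of long integers.** We will need to multiply integer matrices whose product has entries of magnitude less than $2^{M-1}$, where $M\ge101$. We use Chinese remaindering, as in [16], and slice the residues so that the moduli never run out.

Let $s=\lceil(\log M)/t\rceil$ and $y=2^{st}\ge M$. The Chebyshev function satisfies $\vartheta(y)>0.84y$ for $y\ge101$ and $\vartheta(y)<1.02y$ for $y>0$ [17]. Therefore $\vartheta(y)-\vartheta(\sqrt y)>y\ln2$, and the primes in $(\sqrt y,y)$ have a product larger than $2^M$. At most $\lceil2M/(st)\rceil$ of them suffice to exceed $2^M$. A nonnegative residue modulo such a prime has $s$ slices of $t$ bits, so the number of integer products is at most

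$$
N(M)=s^2\Bigl\lceil\frac{2M}{st}\Bigr\rceil,\qquad s=\Bigl\lceil\frac{\log M}{t}\Bigr\rceil. \tag{2.1}
$$

This is $O(M/t)$ when $t\le M$ and $\log M=O(t)$.

## 3. The Ozaki scheme with hashed exponents

**Existing algorithm.** Let $\alpha_i$ be the smallest power of two that exceeds $\max_\ell|a_{i\ell}|$, and define $\beta_j$ in the same way for column $j$ of $B$. The scheme of [13] keeps a fixed number of bits after the binary point of $a_{i\ell}/\alpha_i$ and of $b_{\ell j}/\beta_j$. As a running example, take $p=3$ and

$$
A=\begin{bmatrix}5&6\cdot8^{20}&7\cdot8^{2}\end{bmatrix},\qquad
B=\begin{bmatrix}7\cdot8^{30}&-5\cdot8^{10}&5\cdot8^{4}\end{bmatrix}^T. \tag{3.1}
$$

Then $C=5\cdot8^{30}+35\cdot8^6$. With eight slices of seven bits, every term has a factor that is truncated to zero, and the scheme returns zero.

**Levels.** Choose an integer $w\ge\max\{p,\log k\}$ and set $X=2^w$. Write each nonzero entry as a normalized $w$-bit integer times a power of two, and divide the exponent by $w$ with remainder. This gives integers such that

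$$
a_{i\ell}=x_{i\ell}X^{e_{i\ell}},\qquad b_{\ell j}=y_{\ell j}X^{f_{\ell j}},\qquad
X/2\le|x_{i\ell}|,|y_{\ell j}|<X^2/2. \tag{3.2}
$$

We multiply $A$ and $B$ by a fixed power of $X$, to be undone at the end, so that $0\le e_{i\ell},f_{\ell j}\le\Lambda:=2^{b_e+2}$. For a zero entry, we set both of its integers to zero.

We often omit the position $(i,j)$ from the notation. The *level* of term $\ell$ of $c_{ij}$ is $\lambda_\ell=e_{i\ell}+f_{\ell j}$, and the *level sums* are

$$
S_\tau=\sum_{\ell:\,\lambda_\ell=\tau}x_{i\ell}y_{\ell j}.
$$

They vanish unless $0\le\tau\le2\Lambda$. Since $k\le X$, we have

$$
c_{ij}=\sum_\tau S_\tau X^\tau,\qquad
\sum_\tau|S_\tau|\le\sum_\ell|x_{i\ell}y_{\ell j}|<X^5/4. \tag{3.3}
$$

Only a few levels matter for each entry, but they vary from one entry to the next. We therefore need a short representation from which any level sum can be recovered.

**Hashed algorithm.** Let $h\ge16$ and $P\ge2h\Lambda$ be powers of two. Draw $\theta$ uniformly from $\{0,1/P,\dots,(P-1)/P\}$ and set

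$$
\varphi(z)=\lfloor h\theta z\rfloor\bmod h.
$$

This is multiplicative hashing, whose near additivity is familiar from algorithms for 3SUM [4].

The *slot* of term $\ell$ is $\varphi(e_{i\ell})+\varphi(f_{\ell j})$. Let $\Sigma(\tau)$ contain the four integers in $[0,2h-1]$ that are congruent to $\varphi(\tau)$ or $\varphi(\tau)-1$ modulo $h$. Because

$$
h\theta\lambda_\ell-2<\lfloor h\theta e_{i\ell}\rfloor+\lfloor h\theta f_{\ell j}\rfloor\le h\theta\lambda_\ell, \tag{3.4}
$$

every term of level $\tau$ has its slot in $\Sigma(\tau)$. A term of another level whose slot is in $\Sigma(\tau)$ is an *alias* of $\tau$.

We now apply Kronecker substitution and define

$$
\bar a_{i\ell}=x_{i\ell}X^{5\varphi(e_{i\ell})},\qquad
\bar b_{\ell j}=y_{\ell j}X^{5\varphi(f_{\ell j})}. \tag{3.5}
$$

Then $(\bar A\bar B)_{ij}=\sum_{\sigma=0}^{2h-1}Z_\sigma X^{5\sigma}$, where $Z_\sigma$ is the sum of $x_{i\ell}y_{\ell j}$ over the terms in slot $\sigma$. By (3.3), $\sum_\sigma|Z_\sigma|<X^5/4$. Hence the $Z_\sigma$ are the digits of $(\bar A\bar B)_{ij}$ in the balanced base-$X^5$ representation, and (2.1) applies with $M=10hw$. For every value of $\theta$, we have the identity

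$$
S_\tau=\sum_{\sigma\in\Sigma(\tau)}Z_\sigma-\sum_{\ell\text{ alias of }\tau}x_{i\ell}y_{\ell j}. \tag{3.6}
$$

The aliases can be identified from the exponents alone.

**Algorithm 3.1** (matrix multiplication with hashed exponents).

1. Draw $\theta$, form (3.5), and compute $\bar A\bar B$ exactly.
2. For each $(i,j)$, find the largest level $\mu$ of a nonzero term. If there is no such term, set $\widehat c_{ij}=0$.
3. Otherwise, list the aliases of the nonnegative levels among $\mu$, $\mu-1$, and $\mu-2$, and obtain their level sums from (3.6).
4. Form $\widetilde c_{ij}=(S_\mu X^2+S_{\mu-1}X+S_{\mu-2})X^{\mu-2}$ exactly, and set $\widehat c_{ij}=\operatorname{fl}(\widetilde c_{ij})$.

In (3.1), take $w=3$ and $h=16$, skip the initial rescaling, and suppose that $\theta=1/8$. The levels are $30$, $30$, and $6$, and all three terms fall in slot $12$, so $Z_{12}=35-30+35=40$. The third term is an alias of $\mu=30$, and (3.6) gives $S_{30}=5$. The output is $5\cdot8^{30}=\operatorname{fl}(C)$.

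## 4. Error and cost analysis

The analysis differs from those of [1], [6], and [19] in three respects.

- The error bound contains no measure of scaling, and the factors may have zero entries.
- The accuracy is set by $w$ alone. The parameter $h$ and the random choice affect only the cost, so the output is reproducible.
- The number of integer products is compared with a lower bound for a whole class of algorithms.

### 4.1. Truncation and rounding errors

By (3.2), a nonzero term of level $\mu$ has magnitude at least $X^{\mu+2}/4$, so $(|A||B|)_{ij}\ge X^{\mu+2}/4$. A term of level at most $\mu-3$ has magnitude less than $X^{\mu+1}/4$. Since (3.6) is exact, these are the only terms missing from $\widetilde c_{ij}$, and thus

$$
|\widetilde C-C|\le k2^{-w}|A||B|.
$$

The single rounding contributes at most $u|\widetilde C|\le u|C|+u|\widetilde C-C|$. Therefore

$$
|\widehat C-C|\le u|C|+(1+u)k2^{-w}|A||B|. \tag{4.1}
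$$

### 4.2. Number of products

Fix a level $\tau$ and a term of level $\lambda\ne\tau$, where $|\lambda-\tau|\le P/h$. The elements of $\Sigma(\tau)$ are congruent modulo $h$ to integers in $(h\theta\tau-2,h\theta\tau]$. By (3.4), the term can be an alias only if $\theta(\lambda-\tau)$ is at distance less than $2/h$ from an integer.

Modulo 1, the number $\theta(\lambda-\tau)$ is uniform on the multiples of $1/Q$, where $Q=P/\gcd(P,\lambda-\tau)$ is a power of two no smaller than $h$. Exactly $4Q/h-1$ of these $Q$ points are that close to an integer, so

$$
\Pr[\text{the term is an alias of }\tau]<4/h. \tag{4.2}
$$

The three levels in step 3 do not depend on $\theta$. Each entry therefore has at most $12k/h$ aliases on average. Combining this with (2.1) and (4.1) proves the following result.

**Theorem 4.1.** *Let $0<\delta\le1$, let $h$ be the smallest power of two with $h\ge12/\delta$, and let $w=p+\lceil\log k\rceil+1$. For all $A\in\mathbb F^{m\times k}$ and $B\in\mathbb F^{k\times n}$, and for every value of $\theta$, the output of Algorithm 3.1 satisfies*

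$$
|\widehat C-C|\le u|C|+u|A||B|\le2u|A||B|.
$$

*Apart from the conversion of the input and output entries, the algorithm uses*

- *at most $N(10hw)$ integer products, which is $O\bigl((p+\log k)/(\delta t)\bigr)$ if $t\le p$ and $\log(w/\delta)=O(t)$;*
- *for each entry, an expected number of at most $\delta k$ scalar multiply–subtract operations on $O(w)$-bit integers;*
- *$O(mnk)$ additions and comparisons of $O(b_e+\log h)$-bit integers.*

### 4.3. Lower bound on the number of products

We call a scheme *entrywise* if it has the following form. It draws a random seed and computes $N$ integer products. In each product, entry $(i,\ell)$ of the left factor is a function of $a_{i\ell}$, $\alpha_i$, and the seed. Entry $(\ell,j)$ of the right factor is a function of $b_{\ell j}$, $\beta_j$, and the seed. These functions are arbitrary and may vary with the position and the product.

The output $\widehat c_{ij}$ is then produced by an arbitrary procedure that sees the seed, the $(i,j)$ entries of the $N$ products, and the signs and exponents of all inputs. It may also *read* pairs $(a_{i\ell},b_{\ell j})$, chosen adaptively. The class contains the slicing schemes behind (1.1), their modular variant with the same scales, and Algorithm 3.1.

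Let $1\le v\le p$ be an integer, let $0\le\delta\le1/16$, and let $2\le\log\kappa\le2^{b_e}$. Suppose that, whenever $\kappa_A,\kappa_B\le\kappa$, each entry satisfies

$$
\mathbb E[\text{pairs read}]\le\delta k,\qquad
\Pr\bigl[|\widehat c_{ij}-c_{ij}|\le2^{-v}(|A||B|)_{ij}\bigr]\ge7/8. \tag{4.3}
$$

We show that the $N$ integers at one position must carry information about many scales at once. We recover this information from the largest scale downward, as in the lower bounds for linear sketches of Do Ba et al. [9]. Here the argument must also account for the reads.

**The inputs.** By repeating a row and a column, we may assume that $m=n=1$. With the convention $1/0=\infty$, set

$$
L=\Bigl\lfloor\min\Bigl\{k,\ \frac1{16\delta},\ 1+\frac{\log\kappa-2}{2v}\Bigr\}\Bigr\rfloor\ge1. \tag{4.4}
$$

Let $K=\lceil\log k\rceil$ and $r=v-K-4$. We assume that $r>K$, since otherwise the bound (4.6) below is trivial. Let $\Omega$ contain the $2^r$ multiples of $2^{-r}$ in $[1,2)$. Partition the indices into groups $G_0,\dots,G_{L-1}$, each of size at least $\lfloor k/L\rfloor\ge k/(2L)$.

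For $\xi\in\Omega^k$, let the row have entries $a_\ell=\xi_\ell2^{vg}$ for $\ell\in G_g$. In *run $g$*, we multiply this row by the column that equals $1$ on $G_0,\dots,G_g$ and $2^{-vL}$ elsewhere. All $L$ runs use the same seed.

We have $\kappa_A\le2^{v(L-1)+2}\le\kappa$. If $L=1$, then $\kappa_B=2$, and otherwise $\kappa_B\le2^{vL+1}\le2^{2v(L-1)+1}\le\kappa$. The scales $\alpha_1$ and $\beta_1$ depend neither on $\xi$ nor on the run.

In run $g$, all terms are positive and less than $2\cdot2^{vg}$, and those outside $G_g$ are less than $2\cdot2^{v(g-1)}$. An output that meets the error bound in (4.3) therefore satisfies

$$
\Bigl|2^{-vg}\,\widehat c-\sum_{\ell\in G_g}\xi_\ell\Bigr|\le4k2^{-v}\le2^{-r-2}. \tag{4.5}
$$

Such an output determines any one $\xi_\ell$ in $G_g$ from the others.

**Choice of the seed.** Let $R$ be the set of indices read in at least one run, so that $\mathbb E|R|\le L\delta k$. Call $g$ *bad* if $G_g\subseteq R$ or if run $g$ violates the error bound. The expected number of bad groups is at most

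$$
L\delta k\cdot\frac{2L}{k}+\frac L8\le\frac L4.
$$

By Markov's inequality and averaging, there is a seed for which at least half of the vectors $\xi$ have fewer than $L/2$ bad groups. Fix this seed. For each such $\xi$, choose $L'=\lceil L/2\rceil$ groups that are not bad and one index outside $R$ in each. Let $J$ be the set of chosen indices.

**Reconstruction.** We claim that $\xi$ is determined by $J$, its values outside $J$, and the $N$ integers of run $L-1$. Proceed downward from $g=L-1$, and suppose that $\xi$ is known on the groups above $G_g$.

The $N$ integers of run $g$ differ from those of run $L-1$ only through terms in these groups, so they can be computed. The signs and exponents do not depend on $\xi$, and every index read lies outside $J$. We can thus replay run $g$. If $G_g$ meets $J$, then (4.5) gives the missing value. This proves the claim.

There are at most $k^{L'}$ choices of $J$, and each of the $N$ integers takes at most $2k4^t+1\le4^{t+1}k$ values. Counting the vectors $\xi$ gives

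$$
2^{rk-1}\le k^{L'}\,2^{r(k-L')}\,(4^{t+1}k)^N.
$$

Taking logarithms, we obtain the lower bound.

**Theorem 4.2.** *Let $v$, $\delta$, and $\kappa$ be as above, and let $L$ be given by (4.4). Every entrywise scheme that satisfies (4.3) whenever $\kappa_A,\kappa_B\le\kappa$ has*

$$
N\,(2t+\log k+2)\ge\frac L2\bigl(v-2\lceil\log k\rceil-4\bigr)-1. \tag{4.6}
$$

### 4.4. Discussion

To compare the two bounds, take $v=p-1$ and assume that, for a fixed constant $c_0$,

$$
\log(kp)\le c_0t,\qquad t\le p,\qquad p\ge3\lceil\log k\rceil+15. \tag{4.7}
$$

The right-hand side of (4.6) is then at least $Lp/6$, and the left-hand side is $O(Nt)$. Moreover,

$$
2L\ge\min\Bigl\{k,\ \frac1{16\delta},\ \frac{p+\log\kappa}{2p}\Bigr\}.
$$

Each of the three terms is matched by an entrywise scheme that applies (2.1).

- Shifting the integer significand of $a_{i\ell}$ by $(2p+2)\ell$ bits, and leaving that of $b_{\ell j}$ unshifted, gives each term its own digit. This needs $M=O(pk)$ and no reads.
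- Algorithm 3.1 needs $M=O(p/\delta)$.
- The numbers $a_{i\ell}/\alpha_i$ and $b_{\ell j}/\beta_j$ are multiples of $2^{-p-\lceil\log\kappa\rceil}$. The exact fixed-point product therefore needs $M=O(p+\log\kappa)$ and no reads.

The smallest of these values of $M$ is $O(pk)$, so $N(M)=O(M/t)$ for that choice. We have proved the following.

**Theorem 4.3.** *Assume (4.7), $0\le\delta\le1/16$, and $2\le\log\kappa\le2^{b_e}$. The least number of integer products in an entrywise scheme that satisfies (4.3) with $2^{-v}=2u$ whenever $\kappa_A,\kappa_B\le\kappa$ is*

$$
\Theta\Bigl(\frac1t\min\Bigl\{\frac p\delta,\ p+\log\kappa,\ pk\Bigr\}\Bigr).
$$

*The implied constants depend only on $c_0$, and the upper bound is attained by schemes that never violate the error bound.*

With $\delta=0$, the theorem says that no entrywise choice of slices or moduli avoids linear growth in $\log\kappa$ until the trivial limit $pk/t$ is reached. With $\delta>0$, the growth stops once $\log\kappa$ is of order $p/\delta$.

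The constants are large. For binary64, the exact fixed-point product of any two matrices needs fewer than $10hw$ bits, so Algorithm 3.1 offers no gain in that format. It reduces the count when $\log\kappa$ is a large multiple of $p/\delta$, as can happen with the word-size exponents of multiple-precision libraries.

## 5. Correct rounding in subcubic time

If the leading terms of an entry cancel, its first significant digit may lie arbitrarily far below level $\mu$. We now locate that digit, while avoiding any scan of all the terms.

Let $m=k=n$, padded to a power of two, and set $w=p+\log n+3$. Time is measured on a word RAM. The notation $\widetilde O$ hides factors polynomial in $b_e$ and $\log(np)$, and $\varepsilon>0$ is a fixed constant.

We use the following result of Bringmann and Gorbachev [5, Thm. 1.1]. *Given arrays $U$, $V$, and $W$ of $O(\log\nu)$-bit integers, where $i,j,g\le\nu$ and $r\le\nu^{1/15}$, all $\nu^3$ sums*

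$$
\sum_rU_{igr}V_{jgr}W_{ijr} \tag{5.1}
$$

*can be computed in time $\nu^{3+o(1)}$.*

### 5.1. Sums over short blocks

Let $d$ be the largest power of two such that $32d^2\le(n/d)^{1/15}$, so that $d=\Theta(n^{1/31})$. If there is no such $d$, then $n$ is bounded, and we take $d=1$ and evaluate (5.2) directly. Split the inner indices into $\nu=n/d$ blocks $I_g$ of size $d$.

Let $q>n$ be a prime with $\widetilde O(1)$ bits, and let $e,f,\tau,\xi,\eta$ be arbitrary $n\times n$ matrices of nonnegative $\widetilde O(1)$-bit integers. With square brackets denoting indicators, we want the *block sums*

$$
\sum_{\ell\in I_g}[e_{i\ell}+f_{\ell j}=\tau_{ij}]\,\xi_{i\ell}\eta_{\ell j}\bmod q\qquad\text{for all }i,j,g. \tag{5.2}
$$

Draw a new hash function $\varphi$ with range $16d$, taking $P$ large enough for (4.2) to apply. The Vandermonde matrix on the nodes $1,\dots,32d$ is invertible modulo $q$. Hence there are coefficients $W_{ijz}$, depending only on $\varphi(\tau_{ij})$ and $z$, such that

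$$
[\sigma\in\Sigma(\tau_{ij})]\equiv\sum_{z=1}^{32d}W_{ijz}z^\sigma\pmod q,\qquad0\le\sigma<32d.
$$

Consequently,

$$
\sum_{\ell\in I_g}\sum_{z=1}^{32d}\bigl(\xi_{i\ell}z^{\varphi(e_{i\ell})}\bigr)\bigl(\eta_{\ell j}z^{\varphi(f_{\ell j})}\bigr)W_{ijz} \tag{5.3}
$$

is congruent to (5.2) whenever the block contains no alias. By (4.2), this happens with probability at least $3/4$.

The sum (5.3) has the form (5.1), where $r$ runs over the $32d^2$ pairs consisting of $z$ and a position within the block. We split the ranges of $i$ and $j$ into $d$ pieces each, and the residues into binary digits. This gives $\widetilde O(d^2)$ instances of size $\nu$, for a total time of $\widetilde O(n^{3+o(1)}/d)$. Repeating with independent hash functions and taking the majority for each $(i,j,g)$ proves the next lemma.

**Lemma 5.1.** *The block sums (5.2) can be computed in time $\widetilde O\bigl(n^{3-1/31+\varepsilon}\log(2/\rho)\bigr)$, with probability at most $\rho$ that any of them is wrong.*

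Sections 5.2 and 5.3 invoke the lemma $O(b_e^2)$ times in all. We choose $\rho$ so that the total probability of an error is at most $1/(4n)$.

### 5.2. Level sums and threshold sums

Suppose that a target level $\tau_{ij}\in[0,2\Lambda+1]$ is given for each entry. We need two quantities.

**The exact level sum.** Fix $\omega'$ with $\omega<\omega'<\min\{\omega+\varepsilon,2.38\}$. Apply (3.6) with a new hash function of range $h=\Theta(n^{(3-\omega')/2})$, so that $h=\Omega(n^{0.31})$. Fast integer matrix multiplication gives $\bar A\bar B$ in time $\widetilde O(whn^{\omega'})$.

The number of aliases in a block is the number of terms with slot in $\Sigma(\tau_{ij})$ minus the number of terms of level $\tau_{ij}$. The second count is a block sum with unit weights. The first is the total of four such sums, with $\varphi(e)$ and $\varphi(f)$ in place of $e$ and $f$. The counts are exact because $q>n$.

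We scan only the blocks with a positive count. If one of them has no alias, then Lemma 5.1 has failed, and we stop. By (4.2), the expected number of aliases is at most $4n^3/h$. The scans thus take expected time $\widetilde O(dn^3/h)=\widetilde O(n^{2.73})$, and the corrections take $\widetilde O(wn^3/h)$. All the sums $S_{\tau_{ij}}$ are therefore obtained in expected time

$$
\widetilde O\bigl(p\,n^{(3+\omega)/2+\varepsilon}+n^{3-1/31+\varepsilon}\bigr). \tag{5.4}
$$

**The threshold sum.** After the rescaling in section 3, the entries of $A$ and $B$ are integers. Their residues modulo $q$ are found from (3.2) by repeated squaring. We want

$$
\sum_\ell[e_{i\ell}+f_{\ell j}\ge\tau_{ij}]\,a_{i\ell}b_{\ell j}\bmod q. \tag{5.5}
$$

We reduce the inequality to equalities by a standard device; see [20]. Omit the indices, let $z^{[r]}$ denote bit $r$ of $z$, and set

$$
D_r=\lfloor e/2^r\rfloor+\lfloor f/2^r\rfloor-\lfloor\tau/2^r\rfloor
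=2D_{r+1}+e^{[r]}+f^{[r]}-\tau^{[r]}.
$$

We have $D_r=0$ for $r\ge b_e+4$. Also, $D_{r+1}\ge1$ implies $D_r\ge1$, while $D_{r+1}\le-1$ implies $D_r\le0$. It follows that $D_0\ge1$ exactly when some $r$ has $D_{r+1}=0$ and $D_r\ge1$, and that this $r$ is unique. Hence

$$
[e+f\ge\tau]=[D_0=0]+\sum_{r=0}^{b_e+3}[D_{r+1}=0]\,[e^{[r]}+f^{[r]}>\tau^{[r]}].
$$

For each $r$ and each value of the pair $(e^{[r]},f^{[r]})$, we set to zero the weights of the entries whose bit differs and apply Lemma 5.1 to the equation $D_{r+1}=0$. Each output entry then adds the results for the pairs whose sum exceeds $\tau_{ij}^{[r]}$. One more call handles $D_0=0$. Thus (5.5) takes $O(b_e)$ calls, and its cost is within (5.4).

### 5.3. Location of the leading digits

For a given entry, define the integer

$$
H_\tau=\sum_{\lambda\ge\tau}S_\lambda X^{\lambda-\tau},
$$

and call $\tau$ *small* if $-X^6/2\le H_\tau<X^6/2$. Let $R_\tau$ be the integer in this interval that is congruent to $\sum_{r=0}^5S_{\tau+r}X^r$ modulo $X^6$. Since $H_\tau\equiv R_\tau\pmod{X^6}$, the level $\tau$ is small if and only if $H_\tau=R_\tau$.

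Six level sums give $R_\tau$. The threshold sum (5.5) is $H_\tau X^\tau\bmod q$, and $X$ is invertible modulo $q$. We can therefore test the equality $H_\tau=R_\tau$ modulo $q$, in the manner of Karp and Rabin [11].

By (3.3), $|H_\tau-R_\tau|<X^{2\Lambda+6}$. Over all entries and all $\tau\in[0,2\Lambda+1]$, the nonzero differences have at most

$$
Y=n^2(2\Lambda+2)(2\Lambda+6)w
$$

prime factors in total. We draw $q$ once, uniformly from the primes in $[(c_1nY)^2,2(c_1nY)^2]$. For a large enough constant $c_1$, this interval contains at least $4nY$ primes. The prime has $\widetilde O(1)$ bits and can be drawn in expected time $\widetilde O(1)$. With probability at least $1-1/(4n)$, every possible test gives the right answer.

If $0$ is small, then $c_{ij}=H_0=R_0$, and we take this exact value as $\widetilde c_{ij}$. Otherwise, note that $2\Lambda+1$ is small, because $H_{2\Lambda+1}=0$. We bisect, keeping a lower end that is not small and an upper end that is small. No monotonicity is needed. After $O(b_e)$ rounds, performed for all entries at once, we have a small $\tau$ such that $\tau-1$ is not small.

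From $H_{\tau-1}=XH_\tau+S_{\tau-1}$ and (3.3), we get

$$
|H_\tau|\ge\frac{X^6/2-X^5/4}{X}\ge\frac{X^5}4,\qquad
|c_{ij}-H_\tau X^\tau|<\frac{X^5}4X^{\tau-1}.
$$

The value $\widetilde c_{ij}=H_\tau X^\tau=R_\tau X^\tau$ is known, and we have shown the following.

**Lemma 5.2.** *A matrix $\widetilde C$ with $O(w)$-bit significands can be computed in expected time (5.4) so that $|C-\widetilde C|\le2^{-w}|\widetilde C|$ with probability at least $1-1/(2n)$. In that event, $\widetilde C$ and $C$ have the same signs and the same zero entries.*

### 5.4. Final rounding

Let $C'$ be $\widetilde C$ rounded to nearest with $p+1$ bits. If $\widetilde c_{ij}=0$, then $c_{ij}=0$. Otherwise, the two $(p+1)$-bit neighbors of $c'_{ij}$ are at distance at least $2^{-p-1}|c'_{ij}|$ from it, and thus at least $2^{-p-2}|c'_{ij}|$ from $\widetilde c_{ij}$. Since $w\ge p+3$,

$$
|c_{ij}-\widetilde c_{ij}|\le2^{-w}|\widetilde c_{ij}|<2^{-p-2}|c'_{ij}|,
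$$

so $c_{ij}$ lies strictly between these neighbors. The function $\operatorname{fl}$ is constant on the open interval between consecutive $(p+1)$-bit numbers. Therefore $c'_{ij}$ and the sign of $c_{ij}-c'_{ij}$, which may be zero, determine $\operatorname{fl}(c_{ij})$.

To find these signs, we apply Lemma 5.2 to

$$
C-C'=\begin{bmatrix}A&-C'\end{bmatrix}\begin{bmatrix}B\\I\end{bmatrix},
$$

padded to order $2n$. The precision is now $p+1$ and the exponents have $b_e+O(\log(np))$ bits, so the cost is again (5.4). This completes the proof of our last result.

**Theorem 5.3.** *For every $\varepsilon>0$, there is a randomized algorithm that, given any $A,B\in\mathbb F^{n\times n}$, returns the correctly rounded product $\operatorname{fl}(AB)$ with probability at least $1-1/n$. In that event, $|\widehat C-C|\le u|C|$. Its expected time is*

$$
O\bigl(p\,n^{(3+\omega)/2+\varepsilon}+n^{3-1/31+\varepsilon}\bigr)\cdot\operatorname{poly}\bigl(b_e,\log(np)\bigr).
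$$

With $\omega\le9/4$ [14], the time is $\widetilde O(pn^{2.626}+n^{2.968})$. By comparison, evaluating every term takes $\widetilde O(pn^3)$ time, and an exact fixed-point product takes $\widetilde O((p+\log\kappa)n^{\omega+\varepsilon})$, where $\log\kappa$ can be exponential in $b_e$.

The numerical exponents rest on recent preprints, since the value $1/15$ in (5.1) also relies on extensions of [14]. Theorem 1.1 of [5] gives the value $1/1536$ using only classical rectangular multiplication. With that value and $\omega<2.372$ [2], our proof yields $\widetilde O(pn^{2.686}+n^{2.9997})$.

The theorem does not conflict with Miller's cubic lower bound for componentwise stable multiplication [12]. That bound concerns fixed sequences of arithmetic operations on the entries, whereas our algorithm branches on exponents and works with exact integers.

## 6. Conclusion

The dependence on scaling in (1.1) can be exchanged for work on the exponents and a prescribed expected fraction of scalar products. Under (4.7), the resulting number of integer products is optimal among entrywise schemes, up to a constant factor, once the better of hashing and exact evaluation is chosen. The same representation gives access to any level of any entry, and this leads to a subcubic Monte Carlo algorithm for correct rounding.

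The gains are asymptotic, and we have not implemented the algorithms. We do not know whether the constants can be reduced enough to benefit binary64, or whether the bound of Theorem 5.3 can be achieved deterministically.
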